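# A Formula for the Minimal Mumford–Shah Energy of Vector-Valued Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the minimal Mumford–Shah energy of an image on a cube equals, up to a constant factor, an explicit double integral of finite differences of the image. The formula involves no minimization. It covers the Potts model, the piecewise smooth model, and their analogues of every order $k$, in every dimension $d$ and for every $L^p$ data term with $1\le p<\infty$. The factor depends only on $d$, $k$, and $p$. It does not depend on the image, the model parameters, or the number of channels. As a consequence, the minimal Potts energy $P>0$ of an image with $N$ pixels and jump penalty $\gamma$ can be estimated up to a constant factor from $O(\gamma N/P)$ random pixels. We also characterize, by Besov seminorms, the approximation spaces of piecewise polynomials on arbitrary partitions whose cost is their boundary measure.

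**Key words.** Potts model, Mumford–Shah model, Blake–Zisserman model, vector-valued image segmentation, modulus of smoothness, nonlinear approximation

**AMS subject classifications.** 49Q20, 41A15, 46E35, 68U10, 94A08

## 1. Introduction

Variational image partitioning balances the size of an edge set against the distance to the data. Let $\Omega\subset\mathbb R^d$ be an open cube and let $f\in L^p(\Omega;\mathbb R^s)$ be an image with $s$ channels. We consider

$$
E(u,\Gamma)=\gamma\,\mathcal H^{d-1}(\Gamma)+\alpha\int_{\Omega\setminus\Gamma}|\nabla^k u|^p+\int_\Omega|u-f|^p . \tag{1.1}
$$

Here $\Gamma$ is relatively closed in $\Omega$, $u\in W^{k,p}_{\rm loc}(\Omega\setminus\Gamma;\mathbb R^s)$, $0<\gamma<\infty$, and $0<\alpha\le\infty$. The value $\alpha=\infty$ means that $u$ is a polynomial of degree less than $k$ on each component of $\Omega\setminus\Gamma$. We write $E^*(f)$ for the infimum of (1.1).

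For $p=2$ and $k=1$, this is the functional of Mumford and Shah [17], and $\alpha=\infty$ gives the Potts model. For $p=k=2$, it is the weak plate of Blake and Zisserman [2] with equal prices for jumps and creases.

The number $E^*(f)$ measures how well the model explains the image. Its dependence on $\gamma$ records the trade-off between boundary length and approximation error. It is defined by a nonconvex search over all edge sets, and we ask whether it can be read off from the image directly.

### 1.1. Known results on the minimal energy

Storath and Weinmann [21] split the vector-valued Potts problem into univariate problems along lines, with additional directions to improve isotropy. Their method needs no discretization of the codomain, and its cost is linear in $s$. They prove that the iterates converge, but they evaluate the attained energy only experimentally. They also point to the difficulty of choosing $\gamma$ and to the extension to Mumford–Shah and Blake–Zisserman penalties. A related directional scheme is analyzed in [14].

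Guarantees relative to the minimum are known for graph cuts [3, 10] and for convex relaxations with finitely many labels [16]. These require solving an optimization problem on the whole image. The nonlocal functionals of Gobbino [12] approximate $E$, but they still have to be minimized.

If edges are forbidden, the minimum is a $K$-functional, and it is equivalent to a modulus of smoothness [13]. For total variation in the plane, near-minimizers are described by Haar coefficients [6]. Petrushev [19] characterized approximation by univariate splines with free knots in terms of Besov spaces. Multivariate results include [9], on a notion of free splines, and [7], which relates a functional of Mumford–Shah type to approximation on triangulations. We know of no explicit expression equivalent to $E^*(f)$.

Our formula resembles the level set formula for Sobolev norms of Brezis, Van Schaftingen, and Yung [4]. For binary images, the tests for surface area in [15, 18] also compare values at random pairs of nearby points.

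### 1.2. Our contribution

Let $\Delta_h^kf(x)=\sum_{i=0}^k(-1)^{k-i}\binom ki f(x+ih)$, and put

$$
\lambda=\min\{\operatorname{diam}\Omega,\ \alpha^{1/(kp)}\},\qquad
r=r(x,h)=\min\Big\{\frac{\gamma}{|\Delta_h^kf(x)|^p},\ \lambda\Big\}.
$$

We define

$$
F(f)=\iint_{\substack{x,\,x+kh\in\Omega\\ |h|\le r(x,h)}}\frac{|\Delta_h^kf(x)|^p}{r(x,h)^d}\,dx\,dh. \tag{1.2}
$$

We parametrize lines as $L=z+\mathbb R\omega$ with $z\in\omega^\perp$. We set $dL=dz\,d\omega$, where $d\omega$ is the uniform probability on the unit sphere. The symbol $E^*(f|_L)$ denotes the univariate minimum on $L\cap\Omega$ with the same parameters. We write $A\asymp B$ if $A/C\le B\le CA$.

**Theorem 1.** *Let $d,k\ge1$ and $1\le p<\infty$. For every cube $\Omega$, every $s$, every $f\in L^p(\Omega;\mathbb R^s)$, and all $\gamma\in(0,\infty)$ and $\alpha\in(0,\infty]$,*

$$
E^*(f)\ \asymp\ F(f)\ \asymp\ \int E^*(f|_L)\,dL ,
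$$

*with constants that depend only on $d$, $k$, and $p$.*

For the Potts model on the unit square, the first equivalence reads

$$
\inf_u\ \gamma\|\nabla u\|_0+\|u-f\|_2^2\ \asymp
\iint_{|x-y|\,|f(x)-f(y)|^2\le\gamma}|f(x)-f(y)|^2\max\Big\{1,\frac{|f(x)-f(y)|^2}{\gamma}\Big\}^2dx\,dy .
$$

The integrand is not monotone in the contrast: a pair of high contrast is ignored unless its points are close. For this reason an edge is counted once, and not once on every scale.

The main difficulty is to construct a partition from a bound on $F$. The pieces of a good partition may have any shape and any size, and $F$ contains no direct information about high contrasts at long range. We start from an arbitrary partition and produce a new one whose energy is at most half the old energy plus $CF(f)$. The construction uses a randomly shifted quadtree, a device of Arora [1], and a local argument in the spirit of low-degree testing [20].

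### 1.3. Organization of the paper

Section 2 treats univariate data and derives the lower bounds for $E^*$. Section 3 constructs partitions for $\alpha=\infty$, and section 4 extends the result to finite $\alpha$. Applications are given in section 5. Two local lemmas are proved in Appendix A.

## 2. The univariate problem

By scaling, we may assume $\Omega=(0,1)^d$. Constants in $\lesssim$ depend on $d,k,p$ and on any indicated subscripts. Let $\mathcal P$ be the space of $\mathbb R^s$-valued polynomials of degree less than $k$. Multiplying $\gamma$ or $\alpha$ by a constant changes $E^*$ by at most a constant factor.

We use two classical inequalities. The Remez inequality [5] states that a polynomial $W$ of degree at most $m$ on a cube $Q\subset\mathbb R^n$ satisfies

$$
\sup_Q|W|\le\big(4n|Q|/|A|\big)^m\sup_A|W|\qquad(A\subset Q,\ |A|>0). \tag{2.1}
$$

Whitney's inequality in averaged form [8, Chapter 6] states that, on an interval $J$,

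$$
\mathcal E(J):=\min_{\pi\in\mathcal P}\int_J|g-\pi|^p\lesssim\frac1{|J|}\iint_{x,\,x+kh\in J}|\Delta_h^kg(x)|^p\,dx\,dh. \tag{2.2}
$$

Both hold for vector-valued functions with the scalar constants, up to a factor independent of $s$. For (2.1), apply linear functionals. For (2.2), take $\pi$ to be the $L^2$ projection of $g$, which is linear and bounded on $L^p$, and average the scalar inequality over Gaussian linear functionals.

### 2.1. Bounding differences by the energy

We will need unequally spaced nodes as well as ordinary differences.

**Lemma 2.** *Let $0=\tau_0<\dots<\tau_k=1$. Let $a_0,\dots,a_k$ satisfy $\sum|a_i|=1$ and $\sum a_i\pi(\tau_i)=0$ for all $\pi\in\mathcal P$. For $g\in L^p(I)$ on a bounded interval $I$, put $D(x,h)=|\sum a_ig(x+h\tau_i)|$. Let $\lambda_0>0$ satisfy $\lambda_0^{kp}\le\alpha$, and put $\varrho=\min\{\gamma/D^p,\lambda_0\}$. Then, uniformly in the nodes,*

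$$
\iint_{\substack{x,\,x+h\in I\\0<h\le\varrho}}\frac{D^p}{\varrho}\,dx\,dh\lesssim E^*(g).
$$

*Proof.* Fix a competitor $u$ of finite energy. Cover $I$ with bounded overlap by subintervals of length at most $2\lambda_0$, so that each subinterval of length at most $\lambda_0$ lies in one of them. On each of these, replace $u$ between consecutive breakpoints by a Taylor polynomial. This adds at most $C\alpha\int|u^{(k)}|^p$ to the error. We may therefore assume that $u$ is piecewise polynomial with $n$ breakpoints.

Put $e=g-u$. Let $G$ denote the integrand, extended by zero. Then $G\le\min\{\gamma/h^2,D^p/h\}$.

Suppose first that $D\le t:=2|e(y)|$ for some node $y=x+h\tau_i$, and put $\varrho_t=\min\{\gamma/t^p,\lambda_0\}$. For $h\le\varrho_t$ we have $G\le t^p/\varrho_t$. For $h>\varrho_t$, the integrand vanishes unless $\varrho_t=\gamma/t^p$, and it is at most $\gamma/h^2$. So the integral over $h$ for fixed $y$ is at most $2t^p$. This case contributes at most $C\int|e|^p$.

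In the remaining case, the quantity $D_u$ formed from $u$ lies in $[D/2,3D/2]$. If $G\ne0$, the nodes thus meet at least two pieces of $u$, and $n\ge1$. Configurations with a node in a piece $S$ of length $|S|\le h$ contribute at most

$$
(k+1)|S|\int_{|S|}^\infty\gamma h^{-2}\,dh=(k+1)\gamma
$$

for each piece.

In all other configurations, the nodes lie in exactly two pieces $S,S'$, whose distance is smaller than both their lengths. A piece has at most one such partner on each side that is at least as long as itself. Hence there are at most $2(n+1)$ such pairs.

Fix a pair, with $S$ on the left, and fix the number of nodes in $S$. Then $D_u=|W(x,h)|$ for a polynomial $W$ of degree less than $k$. Let $b$ be the right endpoint of $S$. For $\ell\in2^{\mathbb Z}$, put

$$
v(\ell)=\frac\ell\gamma\max_{[b-\ell,b]\times[0,\ell]}|W|^p .
$$

The configurations with $\ell/2<h\le\ell$ lie in this square, and they contribute at most $C\gamma v(\ell)$. Moreover, $G\neq0$ forces $\ell|W|^p\le2^{p+1}\gamma$. By (2.1), this holds on a fraction at most $Cv(\ell)^{-1/(kp)}$ of the square. So the contribution is also at most $C\gamma v(\ell)^{-1/(kp)}$. Since $v(2\ell)\ge2v(\ell)$, the sum over $\ell$ is at most $C\gamma$. ∎

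Polar coordinates give $F(f)=c_d\int F_{L\cap\Omega}(f|_L)\,dL$, where

$$
F_I(g)=\iint_{\substack{x,\,x+kh\in I\\|h|\le r}}|\Delta_h^kg(x)|^p\,\frac{|h|^{d-1}}{r^d}\,dx\,dh .
$$

Apply Lemma 2 with $\tau_i=i/k$ and with $k2^{-kp}\gamma$, $k\lambda$, $k^{kp}\alpha$ in place of $\gamma,\lambda_0,\alpha$. This gives $F_I(g)\lesssim E^*(g)$.

A competitor $(u,\Gamma)$ of finite energy restricts to a competitor on almost every line. Also $\int\#(\Gamma\cap L)\,dL\lesssim\mathcal H^{d-1}(\Gamma)$ by [11, 2.10.25]. Consequently

$$
F(f)\lesssim\int E^*(f|_L)\,dL\lesssim E^*(f). \tag{2.3}
$$

It remains to prove $E^*(f)\lesssim F(f)$.

### 2.2. Bounding the energy by differences

The function $\tilde g$ in the next lemma is needed only for short chords of the cube.

**Lemma 3.** *Let $\alpha=\infty$, $|I|\le\lambda$, $g\in L^p(I)$, and $0<\epsilon\le2^{-kp}$. There is a function $\tilde g$ with*

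$$
E^*(\tilde g)\lesssim_\epsilon F_I(g),\qquad |g-\tilde g|^p\le\epsilon\gamma/|I| .
$$

*If $|I|\ge\epsilon\lambda$, one can take $\tilde g=g$.*

*Proof.* Put $\epsilon_1=\epsilon/(8k^22^{(k+1)p})$. Let $J\subset I$ be an interval of length $a$ with $\mathcal E(J)\le\epsilon_1\gamma$. Let $e=g-\pi$ be the residual of a best polynomial on $J$. Call $y\in J$ *large* if $|e(y)|^p\ge\epsilon\gamma/a$.

For a large point $y$, put $t=|e(y)|$ and $h_0=\epsilon\gamma/(2kt^p)\le a/(2k)$. Consider steps $h$ with $h_0/2<|h|<h_0$ that point toward the farther endpoint of $J$. The set $\{|e|>2^{-k-1}t\}$ has measure at most $h_0/(4k)$. Hence, for at least half of these steps, the points $y+h,\dots,y+kh$ avoid it. For such steps, $t/2\le|\Delta_h^kg(y)|\le3t/2$ and $h_0\le r\lesssim_\epsilon h_0$. Integration over $h$ and $y$ yields

$$
\int_{\{y\ \rm large\}}|e|^p\lesssim_\epsilon F_J(g). \tag{2.4}
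$$

Now use (2.2). For a small constant $c$, the steps with $|h|\le ca$ contribute at most $\mathcal E(J)/2$. Progressions with a large node are controlled by (2.4). All other progressions satisfy $|\Delta_h^kg|^p\le\gamma/a$. Thus

$$
\mathcal E(J)\lesssim_\epsilon F_J(g)+\frac1a\iint_{|h|\ge ca,\ |\Delta_h^kg|^p\le\gamma/a}|\Delta_h^kg|^p .
$$

In the last integral, $|h|\le a\le r$. We conclude that $\mathcal E(J)\lesssim_\epsilon F_J(g)$ in two cases.

- If $a\ge\epsilon\lambda$, then $r\le a/\epsilon$ throughout.
- If $\mathcal E(J)=\epsilon_1\gamma$, the part with $|\Delta_h^kg|^p\le c'\gamma/a$ can be absorbed on the left for a small $c'=c'(\epsilon)$. On the remaining part, $r\le a/c'$.

Suppose $\mathcal E(I)>\epsilon_1\gamma$. Since $\mathcal E$ is continuous in the endpoints, we can divide $I$ into $n\ge1$ intervals with $\mathcal E=\epsilon_1\gamma$ and a remainder with $\mathcal E\le\epsilon_1\gamma$. Then $E^*(g)\le3n\gamma\lesssim_\epsilon F_I(g)$.

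Suppose $\mathcal E(I)\le\epsilon_1\gamma$, and take $J=I$. If $|I|\ge\epsilon\lambda$, then $E^*(g)\le\mathcal E(I)\lesssim_\epsilon F_I(g)$. Otherwise let $\tilde g=g$ at large points and $\tilde g=\pi$ elsewhere, and use (2.4). ∎

## 3. Partitioning multivariate images

In this section $\alpha=\infty$, so $\lambda=\sqrt d$. We call $u$ *dyadic* if it agrees with an element of $\mathcal P$ on each cell of some uniform grid of mesh $2^{-n}$. Its edge set $\Gamma_u$ is the union of the closed faces that separate different polynomials. We write $E(u)=E(u,\Gamma_u)$.

**Theorem 4.** *There is a constant $C=C(d,k,p)$ such that $\inf_{u\ \rm dyadic}E(u)\le C\,F(f)$.*

We will show that, for every dyadic $u$ and every $K\ge4$,

$$
\inf_{w\ \rm dyadic}E(w)\le\frac CK\,E(u)+C_K\,F(f), \tag{3.1}
$$

with $C$ independent of $K$. The infimum is finite, since $u=0$ is admissible. Theorem 4 follows by choosing $K\ge2C$ and taking the infimum over $u$.

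### 3.1. Collinear tuples

A *tuple* is a sequence $T=(x_0,\dots,x_k)$ with $x_i=z+t_i\omega$. Tuples carry the measure $d\mu=dL\,dt_0\cdots dt_k$. In the coordinates $x_i=x_0+t_i\omega$, this is $dx_0\,d\omega\,dt_1\cdots dt_k$. For distinct nodes, put

$$
D(T)=\frac{|\sum_ic_if(x_i)|}{\sum_i|c_i|},\qquad c_i=\prod_{m\ne i}(t_i-t_m)^{-1}.
$$

This is a seminorm in $f$, and $D(T)\le\max_i|f(x_i)-\pi(x_i)|$ for every $\pi\in\mathcal P$.

In the next two lemmas, $Q$ is a cube of side $4b$, and $A\subset Q\cap\Omega$ satisfies $|A|\ge\eta b^d$. The constants depend only on $\eta,d,k$. The proofs are given in Appendix A.

**Lemma 5.** *There are $\eta_1,\xi_1>0$ and $C_1\ge1$ with the following property. If $\delta>0$ and*

$$
\mu\{T\in A^{k+1}:D(T)>\delta\}\le\xi_1b^{d+k},
$$

*then some $\pi\in\mathcal P$ satisfies $|f-\pi|\le C_1\delta$ on a subset of $A$ of measure at least $\eta_1b^d$.*

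**Lemma 6.** *There is $c_2\in(0,1)$ with the following property. Suppose that $\pi\in\mathcal P$ satisfies $|f-\pi|\le\delta$ on $A$, and let $y\in Q\cap\Omega$. There is a set of parameters $(\omega,t_1,\dots,t_k)$ of measure at least $c_2b^k$ for which the tuple with $x_0=y$ satisfies $x_1,\dots,x_k\in A$, $\operatorname{diam}T\ge c_2b$, and*

$$
c_2|f(y)-\pi(y)|-\delta\le D(T)\le\max\{|f(y)-\pi(y)|,\delta\}.
$$

### 3.2. Local polynomials on all scales

Fix $u$ and $K$. Choose a fine mesh $\ell_0=2^{-n}$ that refines the grid of $u$. We call its cells *pixels* and identify them with their centers. Let $u_y$ be the polynomial of $u$ on the pixel containing $y$. For $j\ge0$, put

$$
\ell_j=2^j\ell_0,\qquad b_j=\min\{\ell_j,1\},\qquad\delta_j=(\gamma/\ell_j)^{1/p}.
$$

Note that $\delta_{j-1}\le2\delta_j$. We take $n$ so large that all the polynomials $u_y$ are bounded by $\delta_0$ on $\Omega$.

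Write $B(x,\rho)=\{y\in\Omega:|y-x|_\infty\le\rho\}$ and $\|\pi\|_{x,j}=\sup_{B(x,\ell_j)}|\pi|$. The set $B(x,2\ell_j)$ lies in a cube of side $4b_j$. By (2.1), there is $C_0=C_0(d,k)\ge1$ such that

$$
\sup_{B(x,2\ell_j)}|\pi|\le C_0\sup_{B(y,\ell_j/2)}|\pi|\qquad(\pi\in\mathcal P,\ |x-y|_\infty\le\ell_j). \tag{3.2}
$$

We now choose constants that depend only on $K,d,k$, in the following order.

1. Put $\eta=K^{-d}/2$. Take $\eta_1,\xi_1,C_1$ from Lemma 5, and put $\eta_2=2^{-d}\eta_1$.
2. Take $c_2$ from Lemma 6, applied with $\eta_2$ in place of $\eta$.
3. By (2.1), choose $c_3\in(0,1)$ such that every nonzero $\pi\in\mathcal P$ satisfies
$$
\big|\{y\in B(x,2\ell_j):|\pi(y)|\le c_3\|\pi\|_{x,j}\}\big|\le\tfrac12\eta_2b_j^d. \tag{3.3}
$$
4. Put $\varepsilon=c_2c_3/8$, $\beta=\varepsilon/C_1$, $C_4=(K+1)/c_3$, $\Lambda=4C_0(C_4+1)$, and $\Lambda_1=C_0\Lambda+1$.
5. Choose $\sigma\in(0,c_2]$ such that the tuples in $B(x,2\ell_j)$ of diameter less than $\sigma b_j$ have measure at most $\frac12\xi_1b_j^{d+k}$. Put $\xi=\min\{\xi_1/2,\ c_2\eta_2/4\}$.

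The *band* of level $j$ is the set of tuples in $\Omega$ with

$$
\sigma b_j\le\operatorname{diam}T\le4\sqrt d\,b_j,\qquad\beta\delta_j<D(T)\le\Lambda_1\delta_j .
$$

Let $\nu_j$ be its measure. A pixel $x$ is *quiet* at level $j$ if the band tuples in $B(x,2\ell_j)$ have measure at most $\xi b_j^{d+k}$. It is *thick* at level $j$ if the set

$$
A_j(x)=\{y\in B(x,\ell_j):u_y=u_x,\ |f(y)-u(y)|\le K\delta_j\}
$$

has measure at least $\eta b_j^d$.

Fix a large integer $J$. Let $\kappa(x)$ be the first level at which $x$ fails to be quiet or thick, truncated at $J$. We call $x$ *alive* at level $j$ if $j<\kappa(x)$.

We say that $\pi\in\mathcal P$ *fits at $(x,j)$* if $|f-\pi|\le2\varepsilon\delta_j$ on a subset of $B(x,2\ell_j)$ of measure at least $\eta_2b_j^d$. Lemma 6 gives the following statement.

**(a)** *Suppose that $\pi$ fits at $(x,j)$, that $y\in B(x,2\ell_j)$, and that $\frac12c_3\delta_j<|f(y)-\pi(y)|\le\Lambda_1\delta_j$. Then the band tuples in $B(x,2\ell_j)$ with $x_0=y$ have parameter measure at least $c_2b_j^k$.*

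From this we deduce that fitting polynomials are either close or far apart.

**(b)** *Suppose that $x$ is quiet at level $j$ and that $\pi,\pi'$ fit at $(x,j)$. If $\|\pi-\pi'\|_{x,j}\le\Lambda\delta_j$, then $\|\pi-\pi'\|_{x,j}\le\delta_j$.*

Assume instead that $\|\pi-\pi'\|_{x,j}>\delta_j$. By (3.3) and (3.2), we have $c_3\delta_j<|\pi-\pi'|\le C_0\Lambda\delta_j$ on a part of the set where $\pi'$ fits, of measure at least $\frac12\eta_2b_j^d$. Statement (a) applies to $\pi$ at each point of this part. So $B(x,2\ell_j)$ contains band tuples of measure at least $\frac12c_2\eta_2b_j^{d+k}$, which contradicts quietness.

Let $x$ be alive at level $j$. All tuples in $A_j(x)$ satisfy $D\le K\delta_j\le\Lambda_1\delta_j$. By quietness and the choice of $\sigma$, those with $D>\beta\delta_j$ have measure at most $\xi_1b_j^{d+k}$. Lemma 5 yields $\pi_j^x\in\mathcal P$ with $|f-\pi_j^x|\le\varepsilon\delta_j$ on a subset of $A_j(x)$ of measure at least $\eta_1b_j^d$. By (3.3),

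$$
\|\pi_j^x-u_x\|_{x,j}\le C_4\delta_j. \tag{3.4}
$$

The polynomial $\pi_j^x$ fits at $(y,j)$ whenever $|x-y|_\infty\le\ell_j$, and it also fits at $(x,j+1)$. If $x$ is alive at level $j\ge1$, then (3.4) and (3.2) give $\|\pi_j^x-\pi_{j-1}^x\|_{x,j}\le(1+2C_0)C_4\delta_j$. Statement (b) improves this to

$$
\|\pi_j^x-\pi_{j-1}^x\|_{x,j}\le\delta_j. \tag{3.5}
$$

For pixels $x,y$ that are alive at level $j$ and satisfy $|x-y|_\infty\le\ell_j$, we write $x\sim_jy$ if $\|\pi_j^x-\pi_j^y\|_{x,j}\le\delta_j$. By (b), the bound $\Lambda\delta_j$ already implies $x\sim_jy$. This has three consequences.

**(c)** *On the alive pixels of a cube of side $\ell_j$, the relation $\sim_j$ is an equivalence relation.* Symmetry and transitivity follow because (3.2) gives the bounds $C_0\delta_j$ and $(1+C_0)\delta_j$.

**(d)** *If $x\sim_{j-1}y$ and both pixels are alive at level $j$, then $x\sim_jy$.* Here (3.5) and (3.2) give the bound $(1+3C_0)\delta_j$.

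**(e)** *Adjacent pixels that are alive at level $j$ satisfy $x\sim_jy$.* For $j=0$, (3.4) and $|u_x|,|u_y|\le\delta_0$ give the bound $(1+C_0)(C_4+1)\delta_0$. The general case follows from (d).

### 3.3. Merging on a shifted quadtree

Choose a shift uniformly from $\ell_0\{0,\dots,2^J-1\}^d$. For $j\le J$, the *$j$-cubes* are the cells of the shifted grid of mesh $\ell_j$.

Consider the graph that joins pixels with a common face. We *keep* an edge $xy$ if $x$ and $y$ lie in a common $j$-cube for some $j<\min\{\kappa(x),\kappa(y)\}$. A *$j$-cluster* is a connected component of the kept edges inside a $j$-cube. By definition, a kept edge that leaves a $j$-cube has both endpoints alive at level $j+1$.

**Lemma 7.** *Any two pixels of a $j$-cluster that are alive at level $j$ are related by $\sim_j$.*

*Proof.* For $j=0$, clusters are single pixels. For $j\ge1$, join the two pixels by a path in the cluster. List the first pixel, the endpoints of the edges that pass between different $(j-1)$-cubes, and the last pixel, in their order along the path. All listed pixels are alive at level $j$. Consecutive ones are adjacent or lie in the same $(j-1)$-cluster. They are related by (e) in the first case, and by induction and (d) in the second. Now apply (c). ∎

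Put $\pi_*^x=\pi^x_{\kappa(x)-1}$, with $\pi_*^x=0$ if $\kappa(x)=0$. In each component of the graph of kept edges, choose a pixel $z$ with maximal $\kappa(z)$, and set $w=\pi_*^z$ on that component. The function $w$ is dyadic. We claim that

$$
|w-\pi_*^x|\lesssim\delta_{\kappa(x)}\quad\text{on the pixel }x. \tag{3.6}
$$

If $\kappa(x)=0$, the pixel is isolated and the claim is trivial. Otherwise put $i=\kappa(x)-1$ and $m=\kappa(z)-1$. The component of $x$ is an $m$-cluster.

For $i\le j<m$, the $j$-cluster of $x$ contains a pixel $y_{j+1}$ that is alive at level $j+1$. If the cluster is the whole component, take $z$. Otherwise take an endpoint of a kept edge that leaves it.

Set $y_i=x$. Lemma 7 gives $y_j\sim_jy_{j+1}$ for $i\le j<m$, and $y_m\sim_mz$. The pixel $x$ lies in $B(y,\ell_j)$ for every pixel $y$ of its $j$-cube. Summing these relations together with (3.5) gives $|w-\pi_*^x|\le2\sum_{j\ge i}\delta_j$, which proves (3.6).

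### 3.4. The energy of the new partition

Put

$$
V=\sum_x\ell_0^d\,\delta_{\kappa(x)}^p,\qquad R=\sum_{j\ge0}\delta_j^p\,\nu_j/b_j^k .
$$

**The boundary.** An edge $xy$ with $\kappa(x)\le\kappa(y)$ is deleted with probability at most $2\ell_0/\ell_{\kappa(x)}$, and its face has measure $\ell_0^{d-1}$. Hence some shift gives $\gamma\mathcal H^{d-1}(\Gamma_w)\le4dV$. We fix such a shift.

**The data term.** Let $y$ be a point of the pixel $x$. If $|f(y)|>\delta_0$, then (3.4) and (3.5) give $|f(y)-\pi_*^x(y)|\lesssim_K|f(y)|$. So assume $|f(y)|\le\delta_0$.

If $|f(y)-\pi_j^x(y)|\le\delta_j$ for all $j<\kappa(x)$, then $|f(y)-\pi_*^x(y)|\le2\delta_{\kappa(x)}$.

Otherwise let $j$ be the first level at which this fails. By (3.5) if $j\ge1$, and by (3.4) if $j=0$,

$$
\delta_j<|f(y)-\pi_j^x(y)|\le\Lambda\delta_j .
$$

Then (3.5) gives $|f(y)-\pi_*^x(y)|\lesssim_K\delta_j$. By (a), the points $y$ that belong to this case with a given $j$ have measure at most $\nu_j/(c_2b_j^k)$.

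Together with (3.6), these estimates yield

$$
E(w)\le CV+C_KR+C_K\int_{\{|f|>\delta_0\}}|f|^p, \tag{3.7}
$$

where $C$ does not depend on $K$.

**Pixels that are not quiet.** A tuple lies in $B(x,2\ell_j)$ only for pixels $x$ of total volume at most $(5b_j)^d$. So the pixels that are not quiet at level $j$ have volume at most $5^d\nu_j/(\xi b_j^k)$. Their contribution to $V$ is at most $C_KR$.

**Pixels that are not thick.** Fix $j$ and put $h=\ell_j/K$. The set $\Gamma_u$ divides each axis-parallel line in $\Omega$ into segments. Call a segment *short* if its length is less than $h$ and it is not a whole line. Let $Z_j$ be the set of points that lie in a short segment or satisfy $|f-u|>K\delta_j$.

A segment of length $a$ is short only if $\ell_j>Ka$, and $\sum_{\ell_j>Ka}\delta_j^pa\le2\gamma/K$. A line with $m\ge1$ jumps has at most $2m$ segments. Therefore

$$
\sum_j\delta_j^p|Z_j|\le\frac{4\gamma}K\mathcal H^{d-1}(\Gamma_u)+\frac2{K^p}\int|f-u|^p\le\frac4KE(u). \tag{3.8}
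$$

Divide every segment of length $a\ge h$ into $\lfloor a/h\rfloor$ equal parts, and regard every other segment as a single part. Starting at $Y_0=y$, choose $Y_i$ uniformly from the part in direction $i$ that contains $Y_{i-1}$, for $i=1,\dots,d$. Each step preserves Lebesgue measure. By Markov's inequality, the starting points from which $Y_0,\dots,Y_d$ meet $Z_j$ with probability more than $1/2$ have measure at most $2(d+1)|Z_j|$.

Let $y$ be any other starting point, and let $x$ be its pixel. On the event that the walk avoids $Z_j$, its endpoint lies in $A_j(x)$ and has density at most $\min\{h,1\}^{-d}$. Hence

$$
|A_j(x)|\ge\tfrac12\min\{h,1\}^d\ge\eta b_j^d,
$$

and $x$ is thick. So the pixels that are not thick have volume at most $2(d+1)|Z_j|$. With (3.8), we obtain

$$
V\le\delta_J^p+\frac{8(d+1)}KE(u)+C_KR. \tag{3.9}
$$

**The bands.** It remains to show that $R\lesssim_KF(f)$. We argue on one chord $I=L\cap\Omega$, with $g=f|_L$. Apply Lemma 3 with $\epsilon$ so small that $\epsilon\sqrt d<\sigma$ and $\epsilon\le\sigma(\beta/2)^p$.

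Suppose that $I$ contains a band tuple of level $j$. If $\tilde g\ne g$, then $\sigma b_j\le|I|<\sigma$. It follows that $\ell_j=b_j\le|I|/\sigma$, and hence $|g-\tilde g|\le\beta\delta_j/2$. In all cases, the quantity $\tilde D$ formed from $\tilde g$ thus satisfies

$$
\tfrac12\beta\delta_j\le\tilde D\le2\Lambda_1\delta_j .
$$

Order the nodes and write them as $x+h\tau_i$ with $0=\tau_0<\dots<\tau_k=1$. The measure $dt_0\cdots dt_k$ becomes $(k+1)!\,h^{k-1}dx\,dh\,d\tau$.

For each $\tau$, apply Lemma 2 to $\tilde g$, with $\lambda_0=4\sqrt d$ and with $4\sqrt d(2\Lambda_1)^p\gamma$ in place of $\gamma$. On the band of level $j$ we have $h\le\varrho\lesssim_Kb_j$, so

$$
\delta_j^p\,h^{k-1}/b_j^k\lesssim_K\tilde D^p/\varrho .
$$

Each tuple belongs to at most $C_K$ bands. The contribution of $L$ to $R$ is therefore at most $C_KE^*(\tilde g)\lesssim_KF_I(g)$. Integration over $L$ gives $R\lesssim_KF(f)$.

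Insert this bound and (3.9) into (3.7). Letting $J\to\infty$ and then $n\to\infty$ removes $\delta_J^p$ and the last term of (3.7). This proves (3.1), and hence Theorem 4. ∎

## 4. Extension to piecewise smooth models

We complete the proof of Theorem 1. If $\alpha^{1/(kp)}\ge\sqrt d$, then $F$ is the same as for $\alpha=\infty$, and Theorem 4 gives $E^*\lesssim F$. So assume $\lambda=\alpha^{1/(kp)}<\sqrt d$.

Divide $\Omega$ into cells $S$ of side $a=1/\lceil2\sqrt d/\lambda\rceil$. Let $Q$ range over the cubes of side $2a$ in $\Omega$ that are unions of cells. These cubes have bounded overlap, and $2\lambda/3\le\operatorname{diam}Q\le\lambda$. Applying Theorem 4 on each $Q$ gives dyadic functions $w_Q$ with

$$
\sum_Q\Big(\gamma\mathcal H^{d-1}(\Gamma_{w_Q})+\int_Q|w_Q-f|^p\Big)\le CF(f)+\epsilon, \tag{4.1}
$$

where $\epsilon>0$ is arbitrary. Choose a smooth partition of unity $\theta_Q\ge0$ on $\Omega$ with $\operatorname{supp}\theta_Q\cap\Omega\subset Q$ and $|\nabla^m\theta_Q|\lesssim a^{-m}$ for $m\le k$.

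On thin pieces, the size of a polynomial does not control its derivatives. We therefore blend the functions $w_Q$ only on large pieces. For a cell $S$, let $\Gamma_S$ be the union of the edge sets of the $w_Q$ with $Q\supset S$, intersected with the interior of $S$. Let $G_S$ be the component of $S\setminus\Gamma_S$ of measure greater than $|S|/2$, or the empty set if there is none. Fix a cube $Q(S)\supset S$, and define

$$
u=\sum_Q\theta_Qw_Q\ \text{ on }G_S,\qquad u=w_{Q(S)}\ \text{ on }S\setminus G_S .
$$

Let $\Gamma$ consist of all the sets $\Gamma_{w_Q}$ and the closed traces of the sets $S\setminus G_S$ on $\partial S\cap\Omega$. Then $u$ is smooth outside $\Gamma$, and its data term is bounded by (4.1).

To bound the traces, join two independent uniform points of $S$ by a path that changes one coordinate at a time. The path meets $\Gamma_S$ with probability at most $a^{1-d}\mathcal H^{d-1}(\Gamma_S)$. The points lie in different components with probability at least $|S\setminus G_S|/(2|S|)$. Hence

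$$
|S\setminus G_S|\le2a\,\mathcal H^{d-1}(\Gamma_S).
$$

Now take a point of the trace on a face of $S$. The perpendicular line through it either meets $\Gamma_S$ or stays in $S\setminus G_S$. So the trace on each face has measure at most $3\mathcal H^{d-1}(\Gamma_S)$, and $\gamma\mathcal H^{d-1}(\Gamma)$ is also controlled by (4.1).

Finally, $\nabla^ku$ vanishes almost everywhere outside the sets $G_S$. On $G_S$, each $w_Q$ with $Q\supset S$ is a single polynomial $\pi_Q$, and

$$
\nabla^ku=\sum_{Q\supset S}\nabla^k\big(\theta_Q(\pi_Q-\pi_{Q(S)})\big).
$$

Markov's inequality for derivatives of polynomials and (2.1) give

$$
\alpha\int_{G_S}|\nabla^ku|^p\lesssim\alpha a^{-kp}\sum_{Q\supset S}\int_{G_S}|\pi_Q-\pi_{Q(S)}|^p\lesssim\sum_{Q\supset S}\int_S|w_Q-f|^p .
$$

Thus $E^*(f)\lesssim F(f)$. Together with (2.3), this proves Theorem 1. ∎

## 5. Applications

### 5.1. Estimating the Potts energy from few pixels

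Consider an image with $N=n^d$ pixels and the discrete Potts problem used in [21],

$$
P=\min_u\ \gamma\sum_x\sum_{a\in\mathcal N}\omega_a\,[u_x\ne u_{x+a}]+\sum_x|u_x-f_x|^2 .
$$

We assume that the neighborhood system $\mathcal N$ is finite, contains the coordinate vectors, and has positive weights. Regard $f$ as a function on $\Omega=(0,n)^d$ that is constant on unit cells, and take $k=1$, $p=2$, and $\alpha=\infty$.

Draw $x$ uniformly from $\Omega$, draw $e$ uniformly from $\{-1,0,1\}^d$, and draw $h$ with density proportional to $|h|^{-d-1}$ on $\{|h|\ge1\}$, all independently. Put

$$
Y=\min\{\gamma,|f(x+e)-f(x)|^2\}+[\,|h|\le r\,]\,\frac{|h|^{d+1}}{r^d}\,|f(x+h)-f(x)|^2 .
$$

A term is zero if it involves a point outside $\Omega$. One sample reads three pixels, and their positions do not depend on $\gamma$.

**Corollary 8.** *We have $0\le Y\le2\gamma$ and $P\asymp N\,\mathbb EY$. If $P>0$, then $N$ times the mean of at least $C\gamma N/P$ independent samples is within a constant factor of $P$ with probability at least $0.9$. The constants depend only on $d$ and the weighted neighborhood system.*

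*Proof.* A jump along $a\in\mathcal N$ forces a jump on a fixed lattice path of bounded length. So we may assume that $\mathcal N$ consists of the coordinate vectors with unit weights. A discrete competitor is then a continuous competitor of the same energy. Conversely, sampling a continuous competitor on a uniformly shifted lattice gives expected energy at most $CE(u,\Gamma)$. Hence $P\asymp E^*(f)\asymp F(f)$.

The second term of $Y$ is at most $r|f(x+h)-f(x)|^2\le\gamma$. Its expectation, multiplied by $N$, is a constant times the part of $F$ with $|h|\ge1$.

The remaining part of $F$ involves only touching pixels. For a given $h$, a touching pair accounts for a set of $x$ of measure at most $C|h|$. So a pair with contrast $t$ contributes at most $Ct^2\min\{1,r\}\le C\min\{t^2,\gamma\}$. The sum of $\min\{t^2,\gamma\}$ over touching pairs is in turn at most $CP$. Indeed, for a minimizer $u$, either a jump separates the pair, or $t$ is at most the sum of the two residuals.

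This proves $P\asymp N\,\mathbb EY$. Since $\operatorname{Var}Y\le2\gamma\,\mathbb EY$, Chebyshev's inequality gives the last assertion. ∎

For a planar image with $P\asymp\gamma n$, the corollary uses $O(\sqrt N)$ pixels. The order $\gamma N/P$ is optimal in the worst case. An image with $m\le N/2$ randomly placed spikes of large, distinct heights has $P\asymp\gamma m$, and distinguishing it from the zero image takes at least $cN/m$ queries.

### 5.2. Approximation spaces

Let $\sigma_t(f)$ be the infimum of $\|f-u\|_p$ over all $u$ that are piecewise polynomial of degree less than $k$ with $\mathcal H^{d-1}(\Gamma)\le t$. The pieces may have arbitrary shapes.

**Corollary 9.** *Let $\beta>0$ and $1/q=\beta+1/p$. For $f\in L^p(\Omega;\mathbb R^s)$,*

$$
\int_0^\infty\big(t^\beta\sigma_t(f)\big)^q\,\frac{dt}t\ \asymp\ \iint_{x,\,x+kh\in\Omega}\frac{|\Delta_h^kf(x)|^q}{|h|^{d+\beta q}}\,dx\,dh,
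$$

*with constants that depend only on $d,k,p,\beta$.*

The right-hand side is the $q$th power of the seminorm of the Besov space $B^\beta_{q,q}$, defined by $k$th differences. For $d=1$, this recovers the characterization in [19]. The relation between $q$, $\beta$, and $p$ is the univariate one in every dimension.

*Proof.* Take $\alpha=\infty$ and put $\theta=\beta q=1-q/p$. We have $E^*=\inf_t(\gamma t+\sigma_t^p)$. Let $t_\gamma$ be the length of the interval $\{t>0:\sigma_t^p>\gamma t\}$. Since $\sigma_t$ is nonincreasing, $\gamma t_\gamma\le E^*\le2\gamma t_\gamma$. By Fubini's theorem,

$$
\int_0^\infty E^*\,\frac{d\gamma}{\gamma^{1+\theta}}\asymp\int_0^\infty(\sigma_t^p/t)^{1-\theta}\,dt,
$$

which is the left-hand side. On the other hand, the substitution $\gamma=\rho|\Delta_h^kf|^p$ gives

$$
\int_0^\infty F\,\frac{d\gamma}{\gamma^{1+\theta}}=\iint|\Delta_h^kf|^q\int_{|h|}^\infty\frac{d\rho}{\min\{\rho,\lambda\}^d\,\rho^{1+\theta}}\,dx\,dh .
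$$

The inner integral is comparable to $|h|^{-d-\theta}$, because $|h|\le\lambda$. Now apply Theorem 1. ∎

## 6. Conclusion

We have determined the minimal energy of the Potts and Mumford–Shah models of every order on a cube, up to a constant factor, by an explicit integral of differences. The formula holds for each value of the parameters separately and uniformly in the number of channels. It also shows that the univariate problems along all lines determine the order of magnitude of the multivariate minimum.

The constants produced by the proof are large, and we have not tried to optimize them. The theorem concerns the minimal value for fully observed data. It does not bound the energy reached by the iteration of [21], and it does not cover missing data or indirect measurements.

## Appendix A. Proofs of Lemmas 5 and 6

By scaling and translation, let $b=1$ and $Q=[-2,2]^d$. All constants may depend on $\eta,d,k$. If the nodes of a tuple in $Q$ are at least $\sigma'$ apart, all the numbers $|c_i|$ are bounded above and below in terms of $\sigma'$.

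*Proof of Lemma 5.* Choose a uniformly random orthogonal matrix $O$. Choose independent uniform numbers $y_a^i\in[-2\sqrt d,2\sqrt d]$ for $1\le a\le d$ and $0\le i\le k$. They define a grid of $(k+1)^d$ points $O(y_1^{i_1},\dots,y_d^{i_d})$.

By Jensen's inequality, applied once in each coordinate, the whole grid lies in $A$ with probability at least

$$
\eta'=\big(\eta/(4\sqrt d)^d\big)^{(k+1)^d}.
$$

Each axis-parallel line of the grid is a tuple whose law has bounded density with respect to $\mu$. Choose $\xi_1$ and $\sigma'$ small. Then the following three conditions hold together with probability at least $\eta'/2$:

- the grid lies in $A$;
- every grid line satisfies $D\le\delta$;
- the numbers $y_a^0,\dots,y_a^k$ are at least $\sigma'$ apart for each $a$.

Let $\tilde\pi$ have degree less than $k$ in each rotated coordinate and interpolate $f$ at the grid points whose indices are all nonzero. Subtracting $\tilde\pi$ from $f$ does not change $D$ on grid lines. On the event above, induction on the number of zero indices therefore shows that $|f-\tilde\pi|\le C\delta$ at every grid point.

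By Fubini's theorem, we can fix $O$ and all $y_a^i$ with $i\ge1$ so that the event has conditional probability at least $\eta'/2$. This fixes $\tilde\pi$, while the grid point with all indices zero is still uniformly distributed. Consequently

$$
A'=\{x\in A:|f(x)-\tilde\pi(x)|\le C\delta\}
$$

has measure at least $\eta'/2$.

It remains to reduce the total degree. Hölder's inequality gives

$$
\mu\big((A')^{k+1}\big)=\int|A'\cap L|^{k+1}\,dL\ge c .
$$

Discard the tuples with $D>\delta$ and those with two very close nodes. After decreasing $\xi_1$ if necessary, a set of measure at least $c/2$ remains. On this set, the divided difference $\Phi(x,\omega,t)$ of $\tau\mapsto\tilde\pi(x+\tau\omega)$ at the nodes $0,t_1,\dots,t_k$ satisfies $|\Phi|\le C\delta$.

The function $\Phi$ is a polynomial of bounded degree in $(x,\omega,t)\in\mathbb R^{2d+k}$, and $\Phi(x,a\omega,t/a)=a^k\Phi(x,\omega,t)$. Letting $a$ range over $[1/2,1]$, we obtain $|\Phi|\le C\delta$ on a subset of $[-8\sqrt d,8\sqrt d]^{2d+k}$ whose Lebesgue measure is bounded below. By (2.1), the bound holds on this entire cube, with a larger constant.

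At $t=0$, we have $\Phi=\partial_\omega^k\tilde\pi(x)/k!$. Hence the Taylor polynomial $\pi\in\mathcal P$ of $\tilde\pi$ at the origin satisfies $|\tilde\pi-\pi|\le C\delta$ on $Q$. Thus $|f-\pi|\le C_1\delta$ on $A'$. ∎

*Proof of Lemma 6.* Polar coordinates centered at $y$ give

$$
\eta\le|A|\le C\int\big|\{t:y+t\omega\in A\}\big|\,d\omega .
$$

By Jensen's inequality, the parameters with $y+t_i\omega\in A$ for $i=1,\dots,k$ have measure at least $c$. Discard those for which two of the numbers $0,t_1,\dots,t_k$ are within $\sigma'$ of each other. For small $\sigma'$, a set of measure at least $c/2$ remains.

On this set, $\operatorname{diam}T\ge\sigma'$, and $|c_0|/\sum_i|c_i|$ is bounded below. Since $D$ is unchanged when $\pi$ is subtracted from $f$, the two bounds for $D(T)$ follow from the triangle inequality. ∎
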